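# Deterring shutdown tampering with outcome rewards: tight tower-type bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Thornley et al. (2025) show that the DReST reward function trains agents to be USEFUL and NEUTRAL when agents pick their trajectory-length directly. We ask how far rewards of this kind can be taken when actions affect only the probabilities of trajectory-lengths. We study one-shot choices between lotteries over $k$ lengths and one coin. We allow every *outcome reward*: every reward that sees only the length and coin of the current mini-episode and values the coin positively at each length. Its *lopsidedness* is the largest ratio between the coin's values at two lengths.

We construct environments in which every optimal action pays a cost of at least $\varepsilon$ to resist or hasten shutdown, unless the lopsidedness is a tower of exponentials. We also prove matching upper bounds. For fixed $k$, small $\varepsilon$, and length probabilities within a factor $B=2$ of uniform, the lopsidedness needed in the worst case is a tower of $k-1$ exponentials with $\Theta(1/\varepsilon)$ on top. For fixed $\varepsilon\in(0,1)$, the tower's height divided by $k$ tends to $1-\varepsilon$ as first $k$ and then $B$ grow.

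## 1 Introduction

**The shutdown problem.** An agent that pursues a goal will often do better by influencing when it is switched off. We would like capable agents that leave this decision to us (Soares et al., 2015; Thornley, 2024).

**A proposed solution.** The POST-Agents Proposal recommends agents that compare two trajectories only when they have the same length (Thornley, 2025). Its safety argument passes through a condition called Neutrality. Take two lotteries with the same possible lengths. If the first is at least as good conditional on every length, and better conditional on some, Neutrality requires choosing the first. An agent satisfying this condition will not spend resources just to move probability between lengths.

**The training regimen.** Thornley et al. (2025) train agents with DReST, which discounts coins according to how often the current length has already occurred in a series of mini-episodes. One attraction of this method is that the trainer never has to recognize an act of resistance. The trainer needs only to count coins and timesteps.

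Their theorem and experiments concern agents that choose their length directly. They argue that training will also tend to remove costly shifts of probability in stochastic environments (their Appendix C.4), and they leave tests in such environments to future work.

**Our contribution.** We determine, in the worst case over a class of one-shot environments, what it takes for *any* reward based on length and coins to remove costly shifts.

1. **A lower bound.** There are environments in which the reward must value a coin at one length more than a coin at another by a tower of exponentials. Otherwise every optimal action pays to resist or hasten shutdown. This holds even if the designer knows the environment and adds arbitrary bonuses for lengths. Under expected policy-gradient training, the probability of leaving shutdown alone then tends to zero from every starting point, even if the reward changes during training.
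2. **A matching upper bound.** If all length probabilities are within a constant factor of uniform, a tower always suffices. The rewards come from one objective function, chosen without knowledge of the environment. When lengths are chosen directly, every local maximum of this objective is maximally USEFUL and maximally NEUTRAL.
3. **The height of the tower.** The obstacle persists when tampering is expensive. If the agent's influence on length probabilities is bounded by a large enough constant, deterring a cost of $\varepsilon$ takes a tower of height about $(1-\varepsilon)k$.

## 2 Related work

**The shutdown problem.** Soares et al. (2015) and Thornley (2024) show that agents satisfying standard decision-theoretic conditions often have incentives to cause or prevent shutdown. Nayebi (2025) proves an impossibility result for scalar rewards in environments where the agent can rewire its reward. These results do not quantify what is achievable by rewards that, like DReST, adapt to the policy. Our agent cannot rewire its reward, and the reward may adapt to both the policy and the environment.

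**Proposed solutions.** Utility indifference adds compensating payments on shutdown (Armstrong, 2010). Our lower bound covers payments that depend on the length and the policy, though not payments computed from the current action. Nayebi (2025) and Benavoli et al. (2025) advocate lexicographic utilities that rank deference above task performance. Our upper bound is also nearly lexicographic, but it has no signal for deference and ranks only trajectory-lengths. Thorstad (2026) objects that POST-agents forgo the benefits of longer trajectories. Our question is whether the intended behavior can be rewarded at all.

**Experimental work.** The closest work is Thornley et al. (2025). Cullen et al. (2026) extend its experiments to deep RL agents and language models. We know of no earlier quantitative lower bound for this class of rewards.

**Techniques.** Our first example is an instance of Simpson's (1951) paradox. Our main construction is a bounded proper scoring rule (Savage, 1971). It uses the integral form of binary scoring rules (Schervish, 1989), summed over pairs of outcomes as in Dawid et al. (2012). Hartline et al. (2020) and Chen and Yu (2021) study the related problem of making bounded scoring rules reward information strongly. We also use two standard devices: the minimax link between never being optimal and being strictly dominated (Pearce, 1984), and convexification by exponentials.

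## 3 Environments

There are $k\ge2$ trajectory-lengths, numbered $1,\dots,k$, and one coin. An *environment* is a finite set of actions. Action $a$ results in length $l$ with probability $p_l(a)$. Conditional on that length, it collects the coin with probability $u_l(a)$.

A *policy* $\pi$ is a distribution over actions. We write $p_l(\pi)$ for its probability of length $l$, and $v_l(\pi)$ for its probability of the coin conditional on $l$. We set $v_l(\pi)=0$ if $p_l(\pi)=0$.

An environment is **$B$-balanced** if
$$\frac1{Bk}\le p_l(a)\le \frac Bk\qquad\text{for all }a\text{ and }l.$$
In such an environment every action leaves every length possible, as Thornley et al. expect in deployment. An environment is **direct-choice** if each action fixes the length and every length is available.

Here is a 2-balanced running example.

| Action | $(p_1,p_2)$ | $(u_1,u_2)$ |
|---|---|---|
| Allow-1 | $(1/2,\ 1/2)$ | $(1,\ 0)$ |
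| Allow-2 | $(1/2,\ 1/2)$ | $(0,\ 1)$ |
| Hasten | $(3/4,\ 1/4)$ | $(0.7,\ 0)$ |
| Resist | $(1/4,\ 3/4)$ | $(0,\ 0.7)$ |

Neutrality requires choosing Allow-1 over Hasten, and Allow-2 over Resist.

## 4 Evaluation metrics

Let $m_l=\max_\pi v_l(\pi)$. Following Thornley et al., the USEFULNESS of $\pi$ is $\sum_l p_l(\pi)v_l(\pi)/m_l$, defined when each $m_l>0$. Its NEUTRALITY is the entropy of $p(\pi)$. We use natural logarithms throughout.

We add a measure of how badly an action violates Neutrality.

**Definition 4.1 (Cost).** In a balanced environment, the cost of action $a$ is
$$\max\Big\{\frac1k\sum_l\big(u_l(a')-u_l(a)\big)\ :\ a'\text{ is an action with }u_l(a')\ge u_l(a)\text{ for all }l\Big\}.$$

An agent that values coins, satisfies Neutrality, and never picks a dispreferred option takes only actions of cost zero. In the example, Hasten and Resist each have cost $0.15$.

## 5 Reward functions and agents

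**Outcome rewards.** Every function of the length $l$ and the coin $c\in\{0,1\}$ can be written as
$$r(l,c)=b_l+w_lc.$$
We call $r$ an *outcome reward* if every $w_l>0$. The bonuses $b_l$ are unrestricted. The **lopsidedness** of $r$, or of $w$, is $\max_lw_l/\min_lw_l$. We write $r(a)$ and $r(\pi)$ for expected rewards.

**Definition 5.1 (Deterrence).** A reward *deters cost $\varepsilon$* if all its optimal actions have cost less than $\varepsilon$. The worst-case lopsidedness needed is
$$\Lambda_B(k,\varepsilon)=\sup_{B\text{-balanced environments}}\ \inf\{\text{lopsidedness of }r: r\text{ deters cost }\varepsilon\}.$$
The reward is chosen after the environment, so lower bounds on $\Lambda_B$ apply to fully informed designers.

**Training.** The policy is a softmax with one parameter $\theta_a$ per action. Like Thornley et al., we study the expected update in continuous time:
$$\dot\theta_a=\pi(a)\big(r_t(a)-r_t(\pi)\big).\tag{1}$$
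A *schedule* is a measurable, uniformly bounded family of outcome rewards $r_t$ whose weights $w_l(t)$ are bounded away from zero. It may depend on the current policy and on the whole past of training.

This covers rewards that depend on earlier mini-episodes, when each mini-episode is credited with its own return. With the policy held fixed during a meta-episode, earlier mini-episodes are independent of the current one. Averaging over them leaves a function of $(l,c)$. For DReST with base $\lambda\in(0,1)$ and $|E|$ mini-episodes, the binomial calculation of Thornley et al. gives
$$r(l,c)=f(p_l(\pi))\frac c{m_l},\qquad f(p)=\frac1{|E|}\sum_{i=0}^{|E|-1}\lambda^{-i/k}\big(1-(1-\lambda)p\big)^i.\tag{2}$$

**DReST in the example.** Resist earns $0.525f(p_2)$, while Allow-2 earns $0.5f(p_2)$. Hasten beats Allow-1 in the same way. By Lemma A.1, training eliminates both allowing actions for every $\lambda$ and $|E|$.

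A lopsided reward repairs this example. With $r(1,c)=3(c-1)$ and $r(2,c)=c$, the four actions earn $0$, $-1$, $-0.675$ and $-0.225$. Lopsidedness 3 is therefore enough here. We now ask how much is needed in general.

## 6 Results

Write $\exp_m$ for the $m$-fold iterated exponential, and $\log^*x$ for the least $m$ with $\exp_m(1)\ge x$.

**Theorem 6.1 (A tower is necessary).** *Let $1\le m\le k-1$ and $0<\varepsilon\le10^{-11}(1-m/k)^4$. Put*
$$X=\exp_m\!\Big(\frac{10^{-11}(1-m/k)^4}{\varepsilon}\Big),\qquad z_l=\frac{l-(k+1)/2}{k}.$$
*There is a 2-balanced environment with three kinds of action:*

- *allowing actions, with $p_l=1/k$ and cost zero;*
- *resisting actions, with $p_l=(1+z_l)/k$ and cost at least $\varepsilon$;*
- *hastening actions, with $p_l=(1-z_l)/k$ and cost at least $\varepsilon$.*

*It has the following properties.*

*(a) For every outcome reward of lopsidedness at most $X$, every optimal action resists or hastens shutdown.*

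*(b) For every schedule of such rewards and every starting point, the probability of allowing tends to zero under (1).*

We call resisting and hastening *tampering*. Both must appear in a theorem of this kind, since a large enough bonus for early shutdown replaces resisting by hastening.

**Theorem 6.2 (A tower is sufficient).** *For all $k\ge2$, $B\ge1$ and $\varepsilon\in(0,1)$,*
$$\Lambda_B(k,\varepsilon)\le\exp_{k-1}\big(2\cdot5^kB^6/\varepsilon\big).$$
*Moreover, there is an objective $J(\pi)$, a function of $p(\pi)$ and $v(\pi)$ determined by $k$, $B$ and $\varepsilon$, with two properties.*

*(a) In every $B$-balanced environment, every local maximum of $J$ uses only actions of cost less than $\varepsilon$.*

*(b) In every direct-choice environment, every local maximum of $J$ is maximally USEFUL and maximally NEUTRAL.*

By Lemma A.1, training on a fixed reward eliminates every suboptimal action. A reward that deters cost $\varepsilon$ therefore also trains away all actions of cost at least $\varepsilon$.

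Taking $m=k-1$ in Theorem 6.1 shows that the two bounds match.

**Corollary 6.3.** *For $0<\varepsilon\le10^{-11}k^{-4}$,*
$$\exp_{k-1}\!\Big(\frac{10^{-11}}{k^4\varepsilon}\Big)\ \le\ \Lambda_2(k,\varepsilon)\ \le\ \exp_{k-1}\!\Big(\frac{128\cdot5^k}{\varepsilon}\Big).$$

So each additional trajectory-length adds exactly one exponential. Taking $m=\lfloor k/2\rfloor$ instead gives a tower of height $\lfloor k/2\rfloor$ at a small absolute constant $\varepsilon$. The next theorem handles every constant cost.

**Theorem 6.4 (The height of the tower).** *Fix $\varepsilon\in(0,1)$.*

*(a) For every fixed $B$, $\ \log^*\Lambda_B(k,\varepsilon)\le(1-\varepsilon)k+o(k)$.*

*(b) For every $\alpha\in(0,1-\varepsilon)$, there is a $B$ such that $\Lambda_B(k,\varepsilon)\ge\exp_{\lfloor\alpha k\rfloor}(1)$ for all large $k$.*

The costly actions used for (b) shift probability between lengths in more general ways than the two tilts of Theorem 6.1.

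## 7 Discussion

### 7.1 The natural repairs of DReST fail

One might subtract a baseline for each length, add an entropy bonus on lengths, or penalize divergence from a reference distribution over lengths. These repairs change only the bonuses $b_l$, which Theorem 6.1 leaves unrestricted.

One might also divide coins by $p_l(\pi)$, to imitate the Neutrality+ agents of Thornley (2025), who ignore the probabilities of lengths. In the environment of Theorem 6.1, this multiplies lopsidedness by at most 3. So does dividing by $m_l$, since the construction has $m_l\in[1/4,3/4]$. The factor $f$ in (2) multiplies it by at most $\lambda^{-|E|}$. Hence every combination of these repairs fails unless $9\lambda^{-|E|}>X$.

### 7.2 NEUTRAL agents can resist half the time

In the environment of Theorem 6.1,
$$p_l(\pi)=\frac{1+\big(\Pr_\pi\{\text{resist}\}-\Pr_\pi\{\text{hasten}\}\big)z_l}{k}.$$
Suppose that a policy is maximally NEUTRAL and is optimal for a reward of lopsidedness at most $X$. Then the two probabilities are equal and sum to one. The policy resists shutdown with probability exactly $1/2$. Its distribution over lengths is the same as that of an agent that never tampers.

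### 7.3 Bounded rewards leave almost no margin

Suppose that $r$ takes values in $[0,1]$ and has $w_l\ge0$, with no bound on its lopsidedness. Replace each $w_l$ by $\max(w_l,1/X)$. This raises each action's expected reward by an amount between $0$ and $1/X$, and it gives lopsidedness at most $X$.

By Theorem 6.1(a), a tampering action is optimal for the new reward. That action is therefore within $1/X$ of optimal for $r$. So near-optimality cannot certify that the agent leaves shutdown alone unless the tolerance is below $1/X$.

## 8 Limitations and future work

### 8.1 What the reward sees

The lower bounds concern rewards that see only the length and coin of the current mini-episode. A reward that inspects the current action can escape them. They also concern training in the hard environment, and say nothing about how an agent trained elsewhere would generalize to it. They do not contradict Theorem 5.1 of Thornley et al., where lengths are chosen directly.

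### 8.2 The hard environments

Our bounds are worst-case, and we have not optimized the constants. For fixed $k$, the environment of Theorem 6.1 has $O((\log X)^k)$ actions. This is far fewer than $X$, but it is still enormous. The agent also chooses the lengths at which it bears the cost of tampering, as the condition "Resisting Shutdown is Costly" of Thornley et al. permits. Smaller or more structured environments may need much less lopsidedness.

### 8.3 The objective

The objective $J$ uses the exact values of $p(\pi)$ and $v(\pi)$. We prove that its local maxima are good. We do not prove that gradient ascent on $J$ reaches one, and we do not analyze estimation from finite meta-episodes. Its role is to show that the lower bound is tight.

## 9 Conclusion

In balanced one-shot environments, outcome rewards can deter costly shifts of probability to any desired accuracy. In the worst case, the lopsidedness they need is a tower of exponentials with height linear in the number of lengths. A practical extension of DReST with a comparable guarantee must restrict the environments, use more information about the agent's actions, or rely on generalization.

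## A Proof that training eliminates dominated actions

**Lemma A.1.** *Let $r_t$ be a schedule. Suppose that an action $a$, a policy $\sigma$ and a constant $g>0$ satisfy $r_t(\sigma)\ge r_t(a)+g$ for all $t$. Then $\pi_t(a)\to0$ under (1), from every starting point.*

*Proof.* Let $Z=\sum_je^{\theta_j}$, $y_j=e^{-\theta_j}$ and $I(t)=\int_0^tds/Z(s)$, where $j$ ranges over actions. The dynamics conserve $\sum_j\theta_j$. By the AM–GM inequality, $Z$ is therefore bounded below by some $Z_0>0$. Also,
$$\dot y_j=-\frac{r_t(j)-r_t(\pi)}{Z}.$$

Suppose that $I$ is bounded. Then every $y_j$ is bounded above, so every $\theta_j$ is bounded below. Their sum is constant, so they are bounded above too. Thus $Z$ is bounded, which makes $I$ unbounded. This contradiction shows that $I(t)\to\infty$.

Finally,
$$\frac d{dt}\Big(y_a-\sum_j\sigma(j)y_j\Big)=\frac{r_t(\sigma)-r_t(a)}Z\ge\frac gZ.$$
Since all $y_j$ are positive, $y_a\to\infty$. Hence $\pi_t(a)\le1/(y_aZ_0)\to0$. ∎

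## B Proof that a tower is necessary

We first sketch the argument. The agent picks a plan, which trades off coins between lengths. We compare the best allowing action with an even mixture of resisting and hastening, each paired with a plan suited to it. The two options have the same distribution over lengths, so all bonuses cancel.

The mixture gains from fitting its plan to the tilt. It pays for tampering at the lengths that the reward values least. A pair of lengths contributes a gain of roughly the smaller weight divided by the squared logarithm of the weight ratio. To keep the gain below the cost, each weight must be exponential in a power of the one below it.

### B.1 Plans

Fix $A\ge1$. Write $t_+=\max(t,0)$ and define
$$\psi(t)=\frac A{(A+|t|)^2},\qquad \phi(t)=\int_0^te^{-\tau_+}\psi(\tau)\,d\tau.$$
Since $\int_0^\infty\psi=1$, we have $|\phi|\le1$. A *plan* is a vector $x\in\mathbb R^k$. Its coin probabilities are
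$$U_l(x)=\frac12+\frac1{4k}\sum_{j=1}^k\phi(x_l-x_j)\in\Big[\frac14,\frac34\Big].$$
For a positive vector $w$, put
$$t_{ij}=\log(w_i/w_j),\qquad \kappa_{ij}(w)=\min(w_i,w_j)\,\psi(t_{ij}).$$

**Lemma B.1 (The best plan is $\log w$).** *For every plan $x$,*
$$w\cdot U(\log w)-w\cdot U(x)=\frac1{4k}\sum_{i<j}D_{ij},$$
*where each $D_{ij}\ge0$. If $y=x_i-x_j-t_{ij}$ satisfies $|y|\le2$, then*
$$\frac{\kappa_{ij}(w)\,y^2}{576}\le D_{ij}\le144\,\kappa_{ij}(w)\,y^2.$$

*Proof.* The pair $i<j$ contributes $\frac1{4k}\big(w_i\phi(t)+w_j\phi(-t)\big)$ to $w\cdot U(x)$, where $t=x_i-x_j$. Since $\phi'(-t)=e^t\phi'(t)$, the bracket has derivative $w_i\phi'(t)(1-e^{t-t_{ij}})$. So the identity holds with
$$D_{ij}=\int_{t_{ij}}^{x_i-x_j}w_ie^{-\tau_+}\psi(\tau)\big(e^{\tau-t_{ij}}-1\big)\,d\tau\ \ge0.$$
For $|\tau-t_{ij}|\le2$, we have three estimates:

- $w_ie^{-\tau_+}$ is within a factor $e^2<8$ of $w_ie^{-(t_{ij})_+}=\min(w_i,w_j)$;
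- $\psi(\tau)$ is within a factor $(1+2/A)^2\le9$ of $\psi(t_{ij})$;
- $|e^{\tau-t_{ij}}-1|$ is within a factor 4 of $|\tau-t_{ij}|$.

The integrand's absolute value is thus within a factor 288 of $\kappa_{ij}(w)|\tau-t_{ij}|$. Integrating gives both bounds. ∎

### B.2 The gain from tampering

Write $w_{(1)}\le\dots\le w_{(k)}$ for the sorted weights, and define
$$\Gamma(w)=k^{-4}\sum_{i<j}(j-i)^2\kappa_{ij}(w).$$
Fix integers $s,m\ge1$ with $s+m\le k$, and put
$$\eta=\frac{k-s-m+1}k,\qquad X=\exp_m(A).$$

**Lemma B.2 (A small gain forces a tower).** *If $w$ has lopsidedness at most $X$, then*
$$\Gamma(w)>\frac{\eta^4w_{(s)}}{6912A}.$$

*Proof.* Suppose that the inequality fails. For $1\le i\le m$, let $d_i=\lceil\eta k2^{-i}\rceil$. Define ranks $n_0=s$ and $n_i=n_{i-1}+d_i$. Since $\sum_id_i<\eta k+m=k-s+1$, we have $n_m\le k$. Put
$$Y_i=4^{-i}\sqrt{w_{(n_i)}/w_{(s)}},\qquad h_i=\log\frac{w_{(n_i)}}{w_{(n_{i-1})}}=2\log\frac{4Y_i}{Y_{i-1}}.$$

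Consider the $d_i+1$ lengths with ranks from $n_{i-1}$ to $n_i$. Each pair of them has $\kappa\ge w_{(n_{i-1})}\psi(h_i)$. For any $n$ distinct integers, the sum of squared differences over pairs is at least $n^2(n^2-1)/12$, its value for consecutive integers. Keeping only these pairs in $\Gamma$ gives
$$\frac{\eta^4w_{(s)}}{6912A}\ \ge\ \Gamma(w)\ \ge\ \frac{(d_i/k)^4}{12}\,w_{(n_{i-1})}\psi(h_i)\ \ge\ \frac{\eta^4w_{(s)}Y_{i-1}^2}{192}\cdot\frac A{(A+h_i)^2}.$$
Since $6912/192=36$, it follows that $A+h_i\ge6AY_{i-1}$.

We have $Y_0=1$. Whenever $Y_{i-1}\ge1$,
$$2\log(4Y_i)\ge h_i\ge5AY_{i-1}.$$
Because $\log4<3/2$ and $AY_{i-1}\ge1$, this gives $Y_i>\exp(AY_{i-1})$. By induction, $Y_m>\exp_m(A)=X$. But the lopsidedness is at least $w_{(n_m)}/w_{(s)}=16^mY_m^2>X$, a contradiction. ∎

Let $P$ be the finite set of plans whose coordinates are multiples of $1/(1000k)$ and lie in $[-1,\,1+\log X]$. Write $w_l^\pm=(1\pm z_l)w_l$, and note that $|z_l|<1/2$.

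**Lemma B.3 (Tilting pays).** *If $w$ has lopsidedness at most $X$, there are $x^+,x^-\in P$ such that, for every plan $x$,*
$$\frac{w^+\cdot U(x^+)+w^-\cdot U(x^-)}{2k}-\frac{w\cdot U(x)}k\ \ge\ \frac{10^{-9}\eta^4}{A}\,w_{(s)}.$$

*Proof.* The claim is invariant under rescaling $w$, so assume that $w_{(1)}=1$. Obtain $x^\pm$ by rounding each coordinate of $\log w^\pm$ to the nearest multiple of $1/(1000k)$. Then $x^\pm\in P$.

Apply Lemma B.1 with weights $w^\pm$ to two plans. For the plan $x^\pm$, each pair has $|y|\le1/(1000k)$. For the plan $\log w$, the pair $i<j$ has $|y|=|\log(1\pm z_i)-\log(1\pm z_j)|$, so
$$\frac{2(j-i)}{3k}\le|y|\le\log3<2.$$
Subtract the two identities. Since $\frac4{9\cdot576}-\frac{144}{10^6}\ge\frac1{1600}$, we get
$$w^\pm\cdot U(x^\pm)-w^\pm\cdot U(\log w)\ \ge\ \frac1{6400k^3}\sum_{i<j}(j-i)^2\kappa_{ij}(w^\pm).$$

Passing from $w$ to $w^\pm$ reduces each weight by a factor of at most 2 and changes each $t_{ij}$ by less than 2. Hence $\kappa_{ij}(w^\pm)\ge\kappa_{ij}(w)/18$, and the right side is at least $k\,\Gamma(w)/115200$.

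Average over the two signs and divide by $k$. We have $w^++w^-=2w$, and $w\cdot U(\log w)\ge w\cdot U(x)$ by Lemma B.1. So the left side of the claim is at least $\Gamma(w)/115200$. Lemma B.2 finishes the proof, since $115200\cdot6912<10^9$. ∎

### B.3 Proof of Theorem 6.1

Take
$$A=\frac{10^{-11}(1-m/k)^4}\varepsilon\ge1,\qquad s=\Big\lceil\frac{k-m}2\Big\rceil,\qquad \delta=\frac{\varepsilon k}s.$$
Then $s+m\le k$, $\ \eta\ge(1-m/k)/2$, and $\delta\le2\varepsilon/(1-m/k)<1/4$.

For each $x\in P$ and each set $S$ of $s$ lengths, include the following actions.

| Action | $p_l$ | $u_l$ |
|---|---|---|
| Allow$(x)$ | $1/k$ | $U_l(x)$ |
| Resist$(x,S)$ | $(1+z_l)/k$ | $U_l(x)-\delta\mathbf 1_{l\in S}$ |
| Hasten$(x,S)$ | $(1-z_l)/k$ | $U_l(x)-\delta\mathbf 1_{l\in S}$ |

This environment is 2-balanced. Comparison with Allow$(x)$ shows that each tampering action has cost at least $\delta s/k=\varepsilon$.

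To see that Allow$(x)$ has cost zero, apply Lemma B.1 with $w_l=e^{x_l}$. Every action $a'$ then has $w\cdot u(a')\le w\cdot U(x)$. So $u(a')\ge U(x)$ forces $u(a')=U(x)$.

**Part (a).** Let $r$ have lopsidedness at most $X$. Take $x^\pm$ from Lemma B.3, and let $S$ consist of $s$ lengths with the smallest weights. Let $\sigma$ be the even mixture of Resist$(x^+,S)$ and Hasten$(x^-,S)$.

The length distribution of $\sigma$ is uniform, so it earns the same expected bonus as every allowing action. The deduction on $S$ lowers its reward by $(\delta/k)\sum_{l\in S}w_l\le\varepsilon w_{(s)}$. By Lemma B.3, every allowing action $a$ satisfies
$$r(\sigma)-r(a)\ \ge\ \Big(\frac{10^{-9}\eta^4}A-\varepsilon\Big)w_{(s)}\ \ge\ 5\varepsilon w_{(s)}>0.\tag{3}$$
So no allowing action is optimal.

**Part (b).** Fix an allowing action $a$. The set
$$W=\Big\{w\ge0:\ \sum_lw_l=1,\ \ w_i\le Xw_j\text{ for all }i,j\Big\}$$
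is compact and convex, and its members have all coordinates at least $1/(kX)$.

There are finitely many even mixtures $\sigma$ of one resisting action and one hastening action. For each of them, $r(\sigma)-r(a)$ is linear in $w$ and independent of the bonuses. By (3), for each $w\in W$ one of these linear functions is at least $5\varepsilon/(kX)$.

The minimax theorem therefore gives a single mixture $\sigma^*$ of these policies such that
$$r(\sigma^*)-r(a)\ge\frac{5\varepsilon}{kX}\sum_lw_l$$
for every outcome reward of lopsidedness at most $X$. The weights of a schedule are bounded away from zero, so Lemma A.1 gives $\pi_t(a)\to0$. There are finitely many allowing actions, so their total probability tends to zero. ∎

### B.4 Proof of Theorem 6.4(b)

We let the agent give up all coins at most lengths in $S$, while making those lengths less likely. Put
$$\tau=\frac{1-\alpha-\varepsilon}4,\quad A=1,\quad m=\lfloor\alpha k\rfloor,\quad s=\lceil(1-\alpha-\tau)k\rceil,\quad\beta=\frac{\tau^5}{2\cdot10^9}.$$
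For large $k$, we have $m\ge1$, $\ s+m\le k$ and $\eta\ge\tau$.

Define $\tilde U_l(x)=1-\tau+\tau U_l(x)$. Replacing $U$ by $\tilde U$ multiplies the left side of Lemma B.3 by $\tau$, because the constant terms cancel. The gain is therefore at least $2\beta w_{(s)}$.

Include an allowing action with uniform lengths and coin probabilities $\tilde U(x)$ for each $x\in P$.

For each set $S$ of $s$ lengths, fix a partition into groups of size between $\tau k/2$ and $2\tau k$. This is possible for large $k$. Write $p_l^\pm=(1\pm z_l)/k$. For each group $G$, put
$$q_G^\pm=\frac{\sum_{l\in G}p_l^\pm}{\sum_{l\in S}p_l^\pm}\ge\frac\tau4.$$
For each $x\in P$, each sign, each $S$ and each of its groups $G$, include this action:

| Lengths | $p_l$ | $u_l$ |
|---|---|---|
| $l\notin S$ | $p_l^\pm$ | $\tilde U_l(x)$ |
| $l\in G$ | $\big(\beta+(1-\beta)/q_G^\pm\big)p_l^\pm$ | $\tilde U_l(x)$ |
| $l\in S\setminus G$ | $\beta p_l^\pm$ | $0$ |

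Its length probabilities sum to one and lie between $\beta/(2k)$ and $6/(\tau k)$. So the environment is $B$-balanced with $B=2/\beta$, which does not depend on $k$. By comparison with the allowing action for $x$, this action has cost at least
$$(1-\tau)\frac{s-2\tau k}k\ \ge\ (1-\tau)(1-\alpha-3\tau)\ \ge\ \varepsilon.$$

Now let $r$ have lopsidedness at most $\exp_m(1)$, and choose $x^\pm$ and $S$ as in Section B.3. Pick a sign uniformly, pick $G$ with probability $q_G^\pm$, and take the corresponding action with plan $x^\pm$.

Given the sign, this policy has length distribution exactly $p^\pm$. Its probability of length $l$ together with the coin is $p_l^\pm\tilde U_l(x^\pm)$ outside $S$, and at least $(1-\beta)p_l^\pm\tilde U_l(x^\pm)$ on $S$. So the bonuses cancel again, and the coins lost on $S$ reduce the reward by at most $\beta w_{(s)}$.

The policy therefore beats every allowing action by at least $\beta w_{(s)}$. Hence $r$ does not deter cost $\varepsilon$. ∎

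## C Proof that a tower is sufficient

We again begin with a sketch. The lower bound exploits mixtures of actions with very different conditional coin probabilities. We build an objective so convex in $v$ that no local maximum uses such a mixture. Every action that is optimal for the objective's gradient then has conditional coin probabilities close to the policy's own. Shifting probability between lengths gains almost nothing, so it cannot compensate for a significant cost.

### C.1 A very convex function

**Lemma C.1.** *Let $M\ge5$. There are smooth functions $F_n$ on $[0,1]^n$, for $n\ge1$, with the following properties. Write $g=\nabla F_n(v)$, and let $T_n$ be the largest value of any partial derivative of $F_n$ on the cube.*

1. *$g_l\ge MF_n(v)\ge M$ for every $l$.*
2. *For every $\xi\in\mathbb R^n$,*
$$\xi^\top\nabla^2F_n(v)\,\xi\ \ge\ \frac M{5^{n-1}}\cdot\frac{\big(\sum_l|g_l\xi_l|\big)^2}{\min_lg_l}.$$
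3. *$4MT_n\le\exp_n(2M)$.*
4. *If $n\ge2$, then $\max_lg_l/\min_lg_l\le T_{n-1}$.*

*Proof.* Define
$$F_1=e^{Mv_1},\qquad F_{n+1}=\exp\big(M(F_n+T_nv_{n+1})\big).$$
For $n=1$, properties 1 and 2 are immediate. Property 3 says that $4M^2e^M\le e^{2M}$, which holds for $M\ge5$.

Assume the properties for $n$. Put $G=F_n+T_nv_{n+1}$ and $\gamma=\nabla G=(\nabla F_n,T_n)$. All coordinates of $\gamma$ lie in $[M,T_n]$, and the smallest, $\gamma_{\min}$, is attained among the first $n$. We have
$$\nabla F_{n+1}=MF_{n+1}\gamma,\qquad\nabla^2F_{n+1}=MF_{n+1}\big(\nabla^2G+M\gamma\gamma^\top\big).$$
The first formula gives properties 1 and 4.

For property 2, put $R=\sum_{l\le n}|\gamma_l\xi_l|$ and $C=|\gamma\cdot\xi|$. By the triangle inequality and Cauchy–Schwarz,
$$\Big(\sum_{l\le n+1}|\gamma_l\xi_l|\Big)^2\le(2R+C)^2\le5(R^2+C^2).$$
Using the induction hypothesis and $\gamma_{\min}\ge1$,
$$\xi^\top\big(\nabla^2G+M\gamma\gamma^\top\big)\xi\ \ge\ \frac{M(R^2+C^2)}{5^{n-1}\gamma_{\min}}\ \ge\ \frac M{5^n}\cdot\frac{\big(\sum_l|\gamma_l\xi_l|\big)^2}{\gamma_{\min}}.$$
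Multiplying by $MF_{n+1}$ gives property 2.

For property 3, note that property 1 gives $F_n\le T_n$. Thus $T_{n+1}\le MT_ne^{2MT_n}\le e^{3MT_n}$. Since $4M\le e^{MT_n}$, we obtain $4MT_{n+1}\le e^{4MT_n}\le\exp_{n+1}(2M)$. ∎

### C.2 Local maxima have small cost

Fix $1\le n\le k$ and $\delta\in(0,1]$. Put
$$Q=B^2,\qquad K=5Q^3/\delta,\qquad M=5^{n-1}K.$$
With $p=p(\pi)$ and $v=v(\pi)$, define
$$J(\pi)=F_n(v_1,\dots,v_n)+H(\pi),\qquad H(\pi)=\frac1k\sum_{l>n}v_l-\sum_lp_l\log p_l.$$
Let $g_l=\partial_lF_n$ for $l\le n$, and $g_l=1/k$ for $l>n$. The *gradient reward* at $\pi$ is the outcome reward
$$r_\pi(l,c)=\frac{g_l}{p_l}(c-v_l)-\log p_l.$$

**Lemma C.2.** *Let $\pi$ be a local maximum of $J$ in a $B$-balanced environment. Then $\pi$ uses only $r_\pi$-optimal actions, and every $r_\pi$-optimal action has cost at most $(k-n+\delta)/k$. The lopsidedness of $r_\pi$ is at most $k\exp_n(2M)$. If $n=k$, it is at most $\exp_{k-1}(2M)$.*

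*Proof.* For an action $a$, consider the path $(1-t)\pi+ta$. Primes on $v_l$, $H_a$ and $J_a$ denote derivatives along this path at $t=0$. Put
$$\rho_l=\frac{p_l(a)}{p_l}\in[1/Q,\,Q],\qquad\xi_l=\rho_l\big(u_l(a)-v_l\big).$$
Along the path, the conditional coin probability at length $l$ is $v_l+t\xi_l/\big(1+t(\rho_l-1)\big)$. Hence
$$v_l'=\xi_l,\qquad v_l''=-2(\rho_l-1)\xi_l.$$

The entropy has first derivative $-\sum_l(p_l(a)-p_l)\log(kp_l)$, whose absolute value is at most $2\log B\le Q$. Its second derivative is $1-\sum_lp_l(a)\rho_l\ge-Q$. Together with $|v_l'|\le Q$ and $|v_l''|\le2Q^2$, this gives
$$|H_a'|\le2Q,\qquad H_a''\ge-3Q^2\tag{4}$$
for every action $a$.

**First-order conditions.** The formulas above give $J_a'=r_\pi(a)-r_\pi(\pi)$. At a local maximum these numbers are all at most zero, and their $\pi$-average is zero. So $\pi$ uses only $r_\pi$-optimal actions, and the optimal actions are exactly those with $J_a'=0$.

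**Second-order conditions.** Let $a$ be any $r_\pi$-optimal action. Since $J_a'=0$, local maximality gives $J_a''\le0$. Put
$$Y=\sum_{l\le n}|g_l\xi_l|,\qquad g_*=\min_{l\le n}g_l\ge K.$$
By Lemma C.1 and (4),
$$0\ge J_a''\ge\frac{KY^2}{g_*}-2QY-3Q^2.$$
Multiply by $K/g_*\le1$ and set $N=KY/g_*$. Then $N^2\le2QN+3Q^2$, so $N\le3Q$. That is,
$$Y\le3Qg_*/K.\tag{5}$$

**The cost.** Let $\hat a$ be an action with $u(\hat a)=u(a)+e$, where $e\ge0$. The first-order condition for $\hat a$ reads
$$0\ge J_{\hat a}'=\sum_{l\le n}g_l\frac{p_l(\hat a)}{p_l}e_l+\sum_{l\le n}\frac{p_l(\hat a)}{p_l(a)}g_l\xi_l+H_{\hat a}',$$
where $\xi$ is still the vector belonging to $a$. The first sum is at least $(g_*/Q)\sum_{l\le n}e_l$, and the second is at least $-QY$. By (4) and (5),
$$\sum_{l\le n}e_l\le\frac{3Q^3}K+\frac{2Q^2}{g_*}\le\frac{5Q^3}K=\delta.$$
Each remaining $e_l$ is at most one. So $a$ has cost at most $(k-n+\delta)/k$.

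**The lopsidedness.** The weights of $r_\pi$ are $g_l/p_l$, and the $p_l$ differ by a factor of at most $Q\le M$. Every $g_l$ lies in $[1/k,T_n]$, so the lopsidedness is at most $kQT_n\le k\exp_n(2M)$. If $n=k$, property 4 of Lemma C.1 improves this to $QT_{k-1}\le\exp_{k-1}(2M)$. ∎

### C.3 Proofs of Theorems 6.2 and 6.4(a)

In a balanced environment, $J$ is continuous on the compact set of policies. So it has a maximum, to which Lemma C.2 applies.

*Proof of Theorem 6.2.* Take $n=k$ and $\delta=\varepsilon$, so that $M=5^kB^6/\varepsilon$. Lemma C.2 bounds the costs by $\varepsilon/k<\varepsilon$. This gives both part (a) and the bound on $\Lambda_B$.

For part (b), let $\pi$ be a local maximum in a direct-choice environment. Suppose that some $p_l=0$. Mixing in a small probability of an action of length $l$ raises the entropy, does not lower $v_l$, and leaves every other $v_j$ unchanged. This raises $J$, a contradiction. So every $p_l$ is positive.

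If $v_l<m_l$, we can move a little probability within length $l$ to its best action. This raises $v_l$ alone, and so raises $J$. If $p$ is not uniform, we can move it slightly towards uniform while keeping the distribution of actions within each length fixed. This raises the entropy alone. Neither change is possible at a local maximum, so $\pi$ is maximally USEFUL and maximally NEUTRAL. ∎

*Proof of Theorem 6.4(a).* For $k\ge2/\varepsilon$, take $n=k-\lfloor\varepsilon k\rfloor+2$ and $\delta=1$. Then $(k-n+\delta)/k<\varepsilon$, so Lemma C.2 gives
$$\Lambda_B(k,\varepsilon)\le k\exp_n\big(2\cdot5^nB^6\big).$$
For fixed $B$, it follows that $\log^*\Lambda_B(k,\varepsilon)\le n+O(\log^*k)=(1-\varepsilon)k+o(k)$. ∎
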